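\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\eqst}{=_{\rm st}}
\newcommand{\lest}{\le_{\rm st}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\word}{\operatorname{word}}
\newcommand{\ls}{\mathsf{s}}
\newcommand{\lf}{\mathsf{f}}
\newcommand{\pt}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Undecidability of the stochastic ordering of throughputs in linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The throughput of a queueing network is often bounded by showing that its flow counting processes are stochastically dominated, as processes, by those of another network. This paper shows that for Markov networks with general state-dependent rates, no algorithmically checkable condition is both necessary and sufficient for such an ordering. The ordering of departure processes is undecidable already for irreducible systems of two queues in tandem, started empty, with rational rates on a fixed finite state space. This remains so when the departure counts are known to be ordered at every fixed time. For reducible networks of four nodes, it is undecidable whether raising one rate in one state increases the flow process on each link from every initial state. In contrast, the existence of an order-preserving Markov coupling of the state--flow processes can be decided in polynomial time. The negative results are derived from Hilbert's tenth problem.
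\end{abstract}

\section{Introduction}

\subsection{Exact conditions for ordering flows}

The throughput of a network with finite buffers is seldom available in closed form, and a standard remedy is to compare the network with another one. Leskel\"a \cite{L14} showed that for open linear networks this can be done path by path, even when the queue lengths are not ordered. He gave inequalities between the state-dependent rates of two networks under which the processes $F_i$ and $F_i'$, counting the jobs that cross link $i$, satisfy
\begin{equation}
\label{eq:Order}
 (F_i(t))_{t\ge0}\ \lest\ (F_i'(t))_{t\ge0}\qquad\text{for each link } i
\end{equation}
whenever the initial distributions agree. He then asked how far his inequalities are from being necessary. The ideal answer would be an exact test, that is, a checkable condition on the two tables of rates which holds precisely when \eqref{eq:Order} does.

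This paper shows that there is no such test. Property \eqref{eq:Order} is undecidable for irreducible networks of two nodes which start empty and have rational rates on one fixed finite state space (Theorem~\ref{the:Main}). In these instances $F_i(t)\lest F_i'(t)$ holds at each fixed time, so the mean ordering sought by Markov reward methods \cite{DW89} is always valid. The exact conclusion of \cite[Theorem 3.1]{L14}, which covers all common initial distributions, is undecidable for reducible networks of four nodes that differ in a single rate at a single state (Theorem~\ref{the:OneRate}). The process ordering of the total number of jobs, from a given initial state, is undecidable for irreducible networks of four nodes (Theorem~\ref{the:Population}). On the other hand, the \emph{method} of \cite{L14} does admit an exact test: one can decide in polynomial time whether some Markov coupling of the state--flow processes keeps the flows ordered (Theorem~\ref{the:Markov}).

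Earlier exact criteria (e.g.\ \cite{L10,LS02,M87}) concern the preservation of a relation from \emph{all} related pairs of initial states. That property is local and is equivalent to the existence of a Markov coupling; see \cite{CCS26} for a recent algorithm which searches for such couplings. Earlier undecidability results for queues \cite{G02,GK09} concern stability and store counters in unbounded queues. For finite systems, threshold problems for probabilistic automata are undecidable \cite{P71}, and the representation of a polynomial by path counts used below comes from that theory \cite{B19,BMT77}. The closest result is due to Pedersen, Fijalkow, Bacci, Larsen and Mardare \cite{PFBLM18}. They deduce that a ``faster than'' relation between labelled semi-Markov processes is undecidable. Their relation compares probabilities separately for each word of output labels. A flow carries no labels, and \eqref{eq:Order} compares only monotone events, so a deficit on one set of paths can normally be covered by a surplus on another. The work here lies in forcing a word-by-word comparison nevertheless, and in doing so with the three transitions available to two queues.

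\subsection{Motivating example}
\label{sec:Example}

Consider two queues in series which admit two jobs, transfer both, and then release both. The state runs through the cycle
\[
 (0,0)\to(1,0)\to(2,0)\to(1,1)\to(0,2)\to(0,1)\to(0,0).
\]
Let the first four transitions have rate $2$. Let the two departures have rates $(2,3)$ in system $X$ and $(3,2)$ in system $X'$, and start both systems empty. The conditions of \cite{L14} fail, because $X$ is the faster system in state $(0,1)$.

The flows are ordered all the same. Take independent random variables $E_1,E_2,R$, where $E_1$ and $E_2$ are exponential with rate $3$, and $R$ is zero with probability $2/3$ and exponential with rate $2$ otherwise. Then $E_1+R$ is exponential with rate $2$, since $\frac{3}{3+s}\bigl(\frac23+\frac13\cdot\frac{2}{2+s}\bigr)=\frac{2}{2+s}$. So the last two holding times of a cycle can be realized as
\begin{equation}
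\label{eq:Interchange}
 (E_1+R,\ E_2)\ \text{ in } X,\qquad (E_1,\ R+E_2)\ \text{ in } X'.
\end{equation}
The first departure then occurs no later in $X'$ than in $X$, and all other transitions are simultaneous. This is an elementary relative of the interchangeability of exponential servers \cite{W79}.

The example is rigid. The time of the second departure has the same law in both systems, so these times must coincide in \emph{every} coupling that orders the departures. In particular, no Markov coupling of the state--flow processes orders them. Just before that time both systems are in state $(0,1)$ with one departure each, and a Markov coupling would let $X$ move alone from there at rate at least $3-2=1$.

We will use this rigidity to force two networks to agree on all even-numbered departure times. These times will carry a noisy record of a random vector $w\in\Z_+^d$. One odd-numbered departure will be early or late as in \eqref{eq:Interchange}, with a bias given by a prescribed polynomial in $w$. The flows are then ordered exactly when the polynomial takes no negative value.

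\section{Linear networks and their flows}

\subsection{Markov dynamics}

Let $\Z_+=\{0,1,2,\dots\}$, and write $|w|$ for the sum of the coordinates of a vector $w$. An open linear network of $n$ nodes has links $0,1,\dots,n$. Link $i$ carries jobs from node $i$ to node $i+1$, where $0$ and $n+1$ stand for the outside. In this paper a \emph{network} is a Markov jump process $X$ on a finite set $S\subset\Z_+^n$ with transitions
\[
 x\mapsto x-e_i+e_{i+1}\quad\text{at rate }\alpha_i(x),\qquad i=0,\dots,n.
\]
Here $e_1,\dots,e_n$ are the unit vectors and $e_0=e_{n+1}=0$. The rates are nonnegative rational numbers which vanish if the transition would leave $S$. An algorithm receives a network as a list of its states and rates.

We denote by $F_i(t)$ the number of transitions on link $i$ during $(0,t]$. Transitions on link $n$ are \emph{departures}, and $T_k$ is the time of the $k$-th departure, with $T_0=0$. The \emph{holding rate} of a transition is the total rate $\sum_i\alpha_i(x)$ of the state $x$ that it leaves. Given the jump chain, the holding times are independent and exponential with these rates. Primed symbols refer to a second network $X'$.

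\subsection{Stochastic ordering and coupling}

For real-valued processes we write $A\lest B$ if $\E\phi(A(t_1),\dots,A(t_m))\le\E\phi(B(t_1),\dots,B(t_m))$ for all finite sets of times and all bounded measurable nondecreasing $\phi$. For right-continuous processes with left limits, this holds if and only if there is a coupling in which $A(t)\le B(t)$ for all $t$ almost surely (see \cite{KKO77} or \cite[Theorem 4.6]{L10}). Thus $F_n\lest F_n'$ if and only if the departure times can be coupled so that $T_k'\le T_k$ for all $k$. The rigidity seen in the example takes the following form.

\begin{lemma}
\label{lem:Rigid}
Assume that all departure times are finite and that $T_{2k}\eqst T_{2k}'$ for every $k$. For $N\ge1$ and a measurable function $\psi\ge0$, let
\begin{equation}
\label{eq:Psi}
 \Psi=(T_{2N-1}-T_{2N-2})\,\psi(T_2,T_4,\dots),
\end{equation}
and define $\Psi'$ in the same way from $X'$. If $F_n\lest F_n'$, then $\E\Psi'\le\E\Psi$.
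\end{lemma}

\begin{proof}
Take a coupling with $T_k'\le T_k$ for all $k$. Ordered random variables with the same law are almost surely equal, so $T_{2k}'=T_{2k}$ for all $k$. Hence $\Psi'\le\Psi$ almost surely.
\end{proof}

\subsection{Diophantine inequalities}

Fix a set $H\subset\Z_+$ which is recursively enumerable but not decidable, such as the halting set. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{M93}, there is a polynomial $Q$ with integer coefficients such that $a\in H$ if and only if $Q(a,w_3,\dots,w_d)=0$ for some $w_3,\dots,w_d\in\Z_+$. Here $d\ge3$ is fixed. For $w\in\Z_+^d$ put
\[
 P_a(w)=2\left(w_1^2+(w_2-1)^2+Q(a,w_3,\dots,w_d)^2\right)-1.
\]
This polynomial takes a negative value if and only if $a\in H$. Any negative value equals $-1$ and is taken at a point with $(w_1,w_2)=(0,1)$. Exchanging the first two coordinates of such a point gives a point where $P_a=3$. Therefore
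\begin{equation}
\label{eq:Shell}
 \sum_{|w|=m}P_a(w)\ge0\qquad\text{for all } a,m\in\Z_+.
\end{equation}
The degree of $P_a$ is at most some $\delta$ which does not depend on $a$. With $V=\{0,\dots,\delta\}^d$ we may therefore write
\begin{equation}
\label{eq:Binomial}
 P_a(w)=\sum_{\nu\in V}c_\nu(a)\binom{w}{\nu},\qquad \binom{w}{\nu}=\prod_{i=1}^d\binom{w_i}{\nu_i},
\end{equation}
where the integers $c_\nu(a)$ can be computed from $a$.

\section{Two queues in tandem}

\subsection{Marked cycles}

We first isolate the properties of a pair of networks that the argument needs. For $w\in\Z_+^d$ define a word of length $|w|+d$ in the letters $\ls$ (slow) and $\lf$ (fast) by
\[
 \word(w)=\ls^{w_1}\,\lf\,\ls^{w_2}\,\lf\cdots\ls^{w_d}\,\lf .
\]
Let $p$ be a probability distribution on $\Z_+^d\times\{+1,-1\}$, and abbreviate $p(w,\pm1)$ to $p_\pm(w)$. Consider two networks $X,X'$ of $n$ nodes with the same initial state and the same jump chain. We say that they \emph{encode} $p$ if the path of the jump chain splits into independent and identically distributed finite cycles, each determining a \emph{mark} $(w,\sigma)$ with law $p$, so that the following conditions hold.
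\begin{enumerate}[(E1)]
\item Each cycle is a concatenation of at least $|w|+d$ \emph{blocks}. A block contains exactly two departures and ends with the second one. It has at most $b$ transitions, where $b$ is a constant.
\item In block number $|w|+d$ of a cycle, the two departures are consecutive transitions, called the \emph{test pair}. If $\sigma=+1$, their holding rates are $(2,3)$ in $X$ and $(3,2)$ in $X'$. If $\sigma=-1$, they are $(3,2)$ in $X$ and $(2,3)$ in $X'$.
\item All other holding rates are the same in $X$ and $X'$. A block is \emph{slow} if its position in the cycle is the position of a letter $\ls$ in $\word(w)$. Each slow block has exactly one transition with holding rate $1$, and all remaining holding rates equal $2$.
\item The number of transitions in a cycle, and the positions among them of the departures and of the holding rates $1$, depend only on $w$.
\end{enumerate}
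In the \emph{swap coupling} of such a pair, both networks follow the same path with the same holding times, except that $X'$ uses the two holding times of each test pair in reverse order. Only the time of the first departure of each test pair is affected.

\begin{lemma}
\label{lem:Criterion}
Assume that $X$ and $X'$ encode $p$.
\begin{enumerate}[(a)]
\item The process $(F_0,\dots,F_{n-1})$ and the sequence $(T_{2k})_{k\ge1}$ have the same laws in both networks.
\item If $p_+(w)\ge p_-(w)$ for all $w$, then $F_n\lest F_n'$.
\item If $p_+(w)<p_-(w)$ for some $w$ with $w_1=0$, then $\E\Psi<\E\Psi'$ for some $\Psi$ of the form \eqref{eq:Psi} which depends only on $(T_k-T_2)_{k\ge2}$. In particular, $F_n\lest F_n'$ fails.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is immediate from the swap coupling.

(b) We couple the networks independently cycle by cycle. Draw a common $w$ from its marginal law. Given $w$, the sign $-1$ has probability at most $1/2$. We can therefore draw signs $\sigma$ for $X$ and $\sigma'$ for $X'$, each with the correct conditional law, so that they are never both $-1$. Then draw the two paths from their conditional laws given the marks $(w,\sigma)$ and $(w,\sigma')$.

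The paths may differ. By (E3) and (E4), however, they have the same length, their departures have the same positions, and their holding rates agree outside the test pair. We use identical holding times outside the test pair. If $\sigma\ne\sigma'$, then by (E2) the rates of the test pair also agree, and we use identical holding times there too. If $\sigma=\sigma'=+1$, we use \eqref{eq:Interchange}. In every case the first departure of the test pair occurs no later in $X'$ than in $X$, and all other transitions occur at the same times. Hence $T_k'\le T_k$ for all $k$.

(c) Let $N=|w|+d$, and let $I$ be the set of positions of the letter $\ls$ in $\word(w)$. Then $I$ has $|w|$ elements, and $I\subset\{2,\dots,N-1\}$ because $w_1=0$. Number the blocks consecutively from time zero, so that block $j$ has duration $D_j=T_{2j}-T_{2j-2}$. For $t>0$ define
\[
 G_t=\{D_j>t\text{ for all } j\in I\},\qquad \Psi=(T_{2N-1}-T_{2N-2})\,1(G_t).
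\]
If block $N$ contains a test pair, let $\chi$ be the sign of the cycle to which it belongs. Otherwise let $\chi=0$. In the swap coupling the event $G_t$ is the same for both networks. Given the jump chain, it is independent of the holding times in block $N$. Since $\frac12-\frac13=\frac16$, we get
\begin{equation}
\label{eq:Difference}
 \E\Psi-\E\Psi'=\tfrac16\,\E\bigl[\chi\,1(G_t)\bigr].
\end{equation}

Let $W$ be the event that the first cycle has mark $(w,+1)$ or $(w,-1)$. On $W$, the variable $\chi$ is the sign of the first cycle, and all blocks in $I$ are slow. By (E4), the conditional probability of $G_t$ given the jump chain is a constant $g(t)$ on $W$, and $g(t)\ge e^{-|w|t}$. Hence
\begin{equation}
\label{eq:MainTerm}
 \E\bigl[\chi\,1(G_t\cap W)\bigr]=(p_+(w)-p_-(w))\,g(t)\le-(p_-(w)-p_+(w))\,e^{-|w|t}.
\end{equation}

Conversely, suppose that $\chi\ne0$ and that all blocks in $I$ are slow. Then at most $d-1$ of the first $N-1$ blocks are not slow. Every cycle has at least $d$ blocks which are not slow, so block $N$ belongs to the first cycle. As this block contains the test pair, the word of the first cycle has length $N$. That word has $d-1$ letters $\lf$ among its first $N-1$ positions, all outside $I$, so it equals $\word(w)$. Thus on $W^c\cap\{\chi\ne0\}$ some block in $I$ is not slow.

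Condition again on the jump chain. A block which is not slow consists of at most $b$ holding times of rate at least $2$, so its duration satisfies
\[
 \pr(D>t)\le e^{-3t/2}\,\E e^{3D/2}\le4^b e^{-3t/2}.
\]
The duration of a slow block is the sum of an exponential variable of rate $1$ and an independent remainder $U$, so that $\pr(D>t)\le\E e^{U-t}\le2^b e^{-t}$. The blocks are conditionally independent, and therefore
\begin{equation}
\label{eq:ErrorTerm}
 \bigl|\E\bigl[\chi\,1(G_t\cap W^c)\bigr]\bigr|\le4^{b|w|}\,e^{-|w|t}\,e^{-t/2}.
\end{equation}
By \eqref{eq:MainTerm} and \eqref{eq:ErrorTerm}, the difference \eqref{eq:Difference} is negative for large $t$. The last claim follows from (a) and Lemma~\ref{lem:Rigid}.
\end{proof}

\subsection{Tandem network dynamics}

We next show that two queues suffice to encode any polynomial.

\begin{lemma}
\label{lem:Construction}
There is a finite set $S\subset\Z_+^2$, depending only on $V$, with the following property. From any strictly positive rational probability distribution $q$ on $V\times\{+1,-1\}$, one can compute two irreducible networks on $S$ which, started empty, encode
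\begin{equation}
\label{eq:Law}
 p(w,\sigma)=2^{-|w|-d}\sum_{\nu\in V}q(\nu,\sigma)\binom{w}{\nu}.
\end{equation}
Moreover, the number of transitions of a cycle that precede its test pair depends only on $|w|$.
\end{lemma}

\begin{proof}
List the elements of $V\times\{+1,-1\}$ as $(\nu^j,\sigma^j)$, $j=1,\dots,J$, and let $q_j$ be their probabilities. Define integers
\[
 \ell_1=1,\qquad r_j=\ell_j+|\nu^j|+d,\qquad \ell_{j+1}=r_j+2,\qquad M=r_J+1 .
\]
Write $\pt{h}{u}$ for the state with $x_1+2x_2=4M+h$ and $x_1=u$. An arrival, a transfer and a departure take $\pt{h}{u}$ to $\pt{h+1}{u+1}$, $\pt{h+1}{u-1}$ and $\pt{h-2}{u}$, respectively. \emph{Track} $j$ has the \emph{junctions} $\pt{0}{4m}=(4m,2M-2m)$ for $\ell_j\le m\le r_j$. A cycle is an excursion from the empty state, and it has three parts.

\emph{Entry.} Jobs arrive, so that the state moves along the $x_1$-axis. At the state $(2M+2\ell_j,0)$, track $j$ is selected with probability $q_j/(q_j+\dots+q_J)$, and otherwise the arrivals continue. Thus track $j$ is selected with total probability $q_j$. On selection, jobs are transferred until the junction $\pt{0}{4\ell_j}$ is reached. Each of these transitions raises $x_1+2x_2$ by one, so the entry has $4M$ transitions for every track.

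\emph{Walk.} From a junction $\pt{0}{4m}$ with $\ell_j\le m<r_j$, two arrivals lead through $\pt{1}{4m+1}$ to $\pt{2}{4m+2}$. From there the state follows one of the paths
\begin{align*}
 \text{stay:}\quad&\pt{2}{4m+2}\to\pt{3}{4m+1}\to\pt{4}{4m}\to\pt{2}{4m}\to\pt{0}{4m},\\
 \text{advance:}\quad&\pt{2}{4m+2}\to\pt{3}{4m+3}\to\pt{4}{4m+4}\to\pt{2}{4m+4}\to\pt{0}{4m+4},
\end{align*}
each with probability $1/2$. Either \emph{step} from junction to junction has six transitions, of which exactly the last two are departures. Every stay is labelled $\ls$. The $|\nu^j|+d$ advances of track $j$ are labelled, in order, by the letters of $\word(\nu^j)$.

\emph{Exit.} From the last junction $\pt{0}{4r_j}$, jobs arrive until $x_1+x_2=4M+2$. They are then transferred until the state is $(0,4M+2)$, and finally they all depart. The arrivals and transfers raise $x_1+2x_2$ from $4M$ to $8M+4$. So for every track the exit consists of $4M+4$ such transitions followed by $4M+2$ departures.

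These rules define a Markov chain provided that no state receives conflicting instructions, which we now check. The entry states have $h<0$, and the transfer paths towards different tracks have different values of $x_1+x_2$. The walk states are
\begin{align*}
 &\pt{0}{4m},\ \pt{2}{4m},\ \pt{4}{4m}&&(\ell_j\le m\le r_j),\\
 &\pt{1}{4m+1},\ \pt{2}{4m+2},\ \pt{3}{4m+1},\ \pt{3}{4m+3}&&(\ell_j\le m<r_j).
\end{align*}
They are distinct points of $\Z_+^2$, and stays and advances which meet in one of them continue in the same way. The arrivals in the exit of track $j$ visit the states $\pt{h}{4r_j+h}$ with $h\ge1$. None of these is a walk state, because no step starts from $\pt{0}{4r_j}$ and $\pt{0}{4r_j+4}$ is not a junction. For different tracks they have different values of $x_2$. The exits merge on the line $x_1+x_2=4M+2$ and continue together along the axis $x_1=0$. Apart from the empty state, all entry and walk states have $x_1>0$ and $x_1+x_2\le4M$, so they avoid these two lines. Hence the jump chain is well defined. The set $S$ of states that it can visit does not depend on $q$. The chain is irreducible, since every state of $S$ lies on an excursion from the empty state.

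It remains to choose the total rate of each state; the transition rates are these totals multiplied by the jump probabilities. The total rate is $1$ at every walk state $\pt{3}{4m+1}$, and at the walk state $\pt{3}{4m+3}$ if the advance through it is labelled $\ls$. The states $\pt{4}{4r_j}$ and $\pt{2}{4r_j}$ are visited only in the last advance of track $j$. They receive the rates prescribed in (E2) for $\sigma=\sigma^j$. All other states have total rate $2$.

The labels of the steps of a cycle form a word which has $d$ letters $\lf$ and ends with $\lf$. It equals $\word(w)$ for a unique $w$, and a cycle along track $j$ is given the mark $(w,\sigma^j)$. Cut the cycle after every second departure. The first $|w|+d$ blocks are then the steps, with the entry attached to the first one, and the other blocks make up the exit. In a step labelled $\ls$, the holding rate $1$ always belongs to the fourth transition. Conditions (E1)--(E4) follow with $b=4M+6$, and the test pair is preceded by $4M+6(|w|+d)-2$ transitions of its cycle.

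Finally, a walk along track $j$ produces $\word(w)$ exactly when, for each $i$, its $i$-th run of letters $\ls$ consists of $\nu_i^j$ advances and $w_i-\nu^j_i$ stays in some order. There are $\binom{w}{\nu^j}$ such walks, each of probability $2^{-|w|-d}$. This gives \eqref{eq:Law}.
\end{proof}

\subsection{Strong ordering of flows}

We can now prove the main result.

\begin{theorem}
\label{the:Main}
There are a finite set $S\subset\Z_+^2$ and an algorithm which, given $a\in\Z_+$, produces two irreducible networks $X,X'$ on $S$ with rational rates and the same jump chain, such that the following statements hold when both start empty.
\begin{enumerate}[(i)]
\item The processes $(F_0,F_1)$ and $(F_0',F_1')$ have the same law.
\item $F_2(t)\lest F_2'(t)$ for each fixed $t\ge0$.
\item $(F_2(t))_{t\ge0}\lest(F_2'(t))_{t\ge0}$ if and only if $a\notin H$.
\end{enumerate}
Hence both the ordering of the departure processes and property \eqref{eq:Order} are undecidable for such pairs of networks.
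\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:Construction} with
\[
 q(\nu,\sigma)=\frac{1+\max\{\sigma c_\nu(a),0\}}{C},
\]
where $C$ is the normalizing constant. Then $q(\nu,+1)-q(\nu,-1)=c_\nu(a)/C$, so \eqref{eq:Binomial} and \eqref{eq:Law} give
\begin{equation}
\label{eq:Bias}
 p_+(w)-p_-(w)=C^{-1}\,2^{-|w|-d}\,P_a(w).
\end{equation}
If $a\notin H$, this is nonnegative for all $w$. If $a\in H$, it is negative for some $w$ with $w_1=0$. So (i) and (iii) follow from Lemma~\ref{lem:Criterion}.

For (ii) we must show that $\pr(T_k'\le t)-\pr(T_k\le t)\ge0$ for all $k$. In the swap coupling, $T_k'=T_k$ unless the $k$-th departure opens the test pair of some cycle. Fix $r\ge1$ and condition on the path of the jump chain during the first $r-1$ cycles. The test pair of a cycle is opened by departure number $2(|w|+d)-1$ of that cycle. So the event that the $k$-th departure opens the test pair of cycle $r$ is either impossible, or equal to the event that this cycle has $|w|=m$ for a particular $m$.

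On that event, let $\Theta$ be the time at which the first holding time of the test pair begins. The number of earlier transitions in cycle $r$ depends only on $m$. Exactly $m$ of them have holding rate $1$, and the others have holding rate $2$. Hence the conditional law of $\Theta$ is the same for all paths of cycle $r$ with $|w|=m$. The contribution of the event to $\pr(T_k'\le t)-\pr(T_k\le t)$ is therefore
\[
 \sum_{|w|=m}\bigl(p_+(w)-p_-(w)\bigr)\,\bigl(\pr(\Theta+\xi_3\le t)-\pr(\Theta+\xi_2\le t)\bigr),
\]
where $\xi_\lambda$ is exponential with rate $\lambda$ and independent of $\Theta$. The second factor is nonnegative and does not depend on $w$. The sum is thus nonnegative by \eqref{eq:Bias} and \eqref{eq:Shell}. Averaging over the earlier cycles and summing over $r$ proves (ii).
\end{proof}

Note that $a$ affects only the selection probabilities on the $x_1$-axis. All other rates are the same in every instance.

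\section{Networks of four nodes}

\subsection{Padded dynamics}
\label{sec:Padding}

For networks of four nodes it is convenient to describe states by vectors $y=(y_0,y_1,y_2,y_3)\in\Z^4$, through the bijection
\[
 x=x^*+(y_0-y_1,\ y_1-y_2,\ y_2-y_3,\ y_3).
\]
A transition on link $i\le3$ adds the unit vector $\epsilon_i$ to $y$, and a departure subtracts $(1,1,1,1)$. We will use only finitely many vectors $y$, and we fix $x^*$ so large that all of them correspond to points of $\Z_+^4$. The total number of jobs is $|x|=|x^*|+y_0$.

Let $X,X'$ be the networks of Theorem~\ref{the:Main}, and let $p$ be the distribution that they encode. Represent a state $(x_1,x_2)$ of $X$ by $(y_2,y_3)=(x_1+x_2,x_2)$. The three links of $X$ then act on $(y_2,y_3)$ as links $2,3,4$. Define a network $Y$, started at $y=0$, by the following rules.
\begin{itemize}
\item If $(y_0,y_1)$ is $(0,0)$ or $(1,0)$, only link $0$ is active, with rate $2$.
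\item If $(y_0,y_1)$ is $(2,0)$ or $(2,1)$, only link $1$ is active, with rate $2$.
\item If $(y_0,y_1)$ is $(2,2)$ or $(1,1)$, only links $2,3,4$ are active, with the rates of $X$.
\end{itemize}
Define $Y'$ from $X'$ in the same way. The two departures of a block take $(y_0,y_1)$ from $(2,2)$ through $(1,1)$ to $(0,0)$. So the effect of the rules is to insert four transitions of rate $2$, on links $0,0,1,1$, at the start of each block. Hence $Y$ and $Y'$ also encode $p$. They return to $0$ at the end of each cycle, so they are irreducible on the set $\Sigma\subset\Z_+^4$ of vectors $y$ reachable from $0$. This set is finite and does not depend on $a$.

\subsection{Raising a single rate}

Theorem~\ref{the:Main} concerns one initial state. The next result treats the conclusion of \cite[Theorem 3.1]{L14} as it is stated there, link by link and for all common initial distributions.

\begin{theorem}
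\label{the:OneRate}
There are a finite set $S\subset\Z_+^4$, a state $x^*\in S$, and an algorithm which, given $a\in\Z_+$, produces two reducible networks $Z,Z'$ on $S$ with the following properties. Their rates are rational and identical, except that the arrival rate at $x^*$ is $0$ in $Z$ and $2$ in $Z'$. Property \eqref{eq:Order} holds for every common initial distribution if and only if $a\notin H$.
\end{theorem}

\begin{proof}
The additional arrival will steer the network into a copy of $Y'$ instead of a copy of $Y$. The copies have to be placed so that none of the links $1,2,3$, observed alone, reveals the choice.

Choose $K$ larger than all coordinates of all points of $\Sigma$. For each permutation $\pi$ of $(1,2,3)$ define a \emph{route}, which starts at $0$ if $\pi$ is even and at $\epsilon_0$ if $\pi$ is odd. It has three stages, and stage $s$ consists of $sK$ transitions on link $\pi(s)$. Let $z_\pi$ be its endpoint, and attach there the \emph{copy} $z_\pi+\Sigma$. Let $S$ correspond to the union of the six routes and the six copies.

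Routes of different parity are disjoint, because they have different values of $y_0$. Routes of the same parity share only their starting point. Indeed, a point reached in stage $s$ has exactly $s$ nonzero coordinates among $y_1,y_2,y_3$. For $s=1$ and $s=2$ the point determines $\pi(1)$ and $\pi(3)$, respectively, and either of these determines $\pi$ within its parity class. For $s=3$ the point has $y_{\pi(1)}=K$ and $y_{\pi(2)}=2K$. This cannot hold for two distinct permutations of the same parity, since the first entry of one of them is the second entry of the other.

A point of the copy $z_\pi+\Sigma$ has $sK\le y_{\pi(s)}<(s+1)K$ for $s=1,2,3$, so the copies are disjoint. Each point of a copy has a coordinate at least $3K$, and on a route only the endpoint has such a coordinate. So the routes meet the copies only at the points $z_\pi$.

We may therefore define $Z$ as follows. At $0$ and at $\epsilon_0$, each of the links $1,2,3$ has rate $2/3$, so that a route of the corresponding parity is selected uniformly. The route is then followed at rate $2$. On the copy $z_\pi+\Sigma$ the rates are those of $Y$ if $\pi$ is even, and those of $Y'$ if $\pi$ is odd. The network $Z'$ has in addition the transition $0\to\epsilon_0$ at rate $2$.

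The state $y=0$, which is $x^*$, cannot be entered from any other state. From all other initial states, $Z$ and $Z'$ thus have the same law. Stochastic ordering is preserved by mixtures, so it suffices to show that \eqref{eq:Order} holds from $y=0$ if and only if $a\notin H$.

Let $\tau$ and $\eta$ be independent exponential variables of rate $2$. By the memoryless property, we can realize both networks so that the first step of a route is taken at time $\tau$. The network $Z$ takes an even route. If $\eta<\tau$, then $Z'$ has an arrival at time $\eta$ and takes an odd route, and otherwise it takes an even route. Both routes can be given the same holding times, so that they end at a common time $\Theta$. After that the networks run as $Y$ or $Y'$, independently of the past.

Within either parity class, each link $i\in\{1,2,3\}$ is used in a uniformly distributed stage. By Lemma~\ref{lem:Criterion}(a), its flow after time $\Theta$ has the same law in a copy of $Y$ as in a copy of $Y'$. So the flow on link $i$ has the same law in $Z$ and $Z'$. The same is true of link $0$, apart from the possible additional arrival in $Z'$. Thus \eqref{eq:Order} always holds for links $0,1,2,3$.

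Let $T_k$ and $T_k'$ denote the departure times of $Y$ and $Y'$. The departure times of $Z$ are $\Theta+T_k$. Those of $Z'$ are $\Theta+T_k'$ if $\eta<\tau$, and $\Theta+T_k$ otherwise. If $a\notin H$, they are ordered by \eqref{eq:Bias} and Lemma~\ref{lem:Criterion}(b). If $a\in H$, take $\Psi$ from Lemma~\ref{lem:Criterion}(c) for the pair $Y,Y'$. This functional is unaffected by the shift $\Theta$. Its mean is therefore $\E\Psi$ in $Z$, and $\frac12\E\Psi+\frac12\E\Psi'>\E\Psi$ in $Z'$. The even-numbered departure times have the same laws in $Z$ and $Z'$ by Lemma~\ref{lem:Criterion}(a). So Lemma~\ref{lem:Rigid} shows that \eqref{eq:Order} fails for link~$4$.
\end{proof}

\subsection{Strong ordering of populations}

The same obstacle appears in the classical problem of comparing the numbers of jobs in two networks.

\begin{theorem}
\label{the:Population}
The irreducible four-node networks $Y,Y'$ of Section~\ref{sec:Padding}, both started at $x^*$, have total populations satisfying $(|Y'(t)|)_{t\ge0}\lest(|Y(t)|)_{t\ge0}$ if and only if $a\notin H$. Hence this ordering is undecidable.
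\end{theorem}

\begin{proof}
Up to a common constant, the total populations are the coordinate processes $y_0(t)=F_0(t)-F_4(t)$ and $y_0'(t)=F_0'(t)-F_4'(t)$. If $a\notin H$, use the coupling from the proof of Lemma~\ref{lem:Criterion}(b). The arrivals are the first two transitions of each block, so $F_0=F_0'$ and $F_4\le F_4'$. Hence $y_0'\le y_0$.

Conversely, suppose that $y_0'\le y_0$ in some coupling. The swap coupling moves only jumps from $2$ to $1$, so $\pr(y_0(t)=0)=\pr(y_0'(t)=0)$ for all $t$. In the ordered coupling we have $1(y_0(t)=0)\le1(y_0'(t)=0)$. These indicators are therefore almost surely equal for all rational $t$, and by right continuity for all $t$. So the two processes have the same excursion intervals away from zero. During the $j$-th excursion, $y_0$ takes the values $1,2,1$ in turn. Its stay at $2$ ends at time $T_{2j-1}$, and the excursion ends at time $T_{2j}$. The same holds for $y_0'$, and $y_0'(t)=2$ implies $y_0(t)=2$. Hence $T_{2j-1}'\le T_{2j-1}$ and $T_{2j}'=T_{2j}$ for all $j$. Thus $F_4\lest F_4'$, and $a\notin H$ by \eqref{eq:Bias} and Lemma~\ref{lem:Criterion}(c).
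\end{proof}

\section{Application: The reach of coupling proofs}

\subsection{Markov couplings}

The method of \cite{L14} is to couple the state--flow processes $(X,F)$ and $(X',F')$, where $F=(F_0,\dots,F_n)$. A \emph{Markov coupling} assigns to each joint state $(x,f,x',f')$ rates $\rho(i,j)\ge0$ at which $X$ uses link $i$ and $X'$ simultaneously uses link $j$. Here $i,j\in\{0,\dots,n,\emptyset\}$, where $\emptyset$ means no move. The rates must be \emph{admissible}, that is,
\[
 \sum_j\rho(i,j)=\alpha_i(x)\quad(i\ne\emptyset),\qquad\sum_i\rho(i,j)=\alpha_j'(x')\quad(j\ne\emptyset).
\]
Although there are infinitely many joint states, one can determine exactly when this method succeeds. The proof combines the subrelation algorithm of \cite{L10} with the value iteration used for energy games \cite{BCDGR11}.

\begin{theorem}
\label{the:Markov}
Given two networks of $n$ nodes as lists of states and rational rates, a common initial state, and a nonempty set $L$ of links, one can decide in polynomial time whether there is a Markov coupling in which $F_i(t)\le F_i'(t)$ for all $i\in L$ and all $t\ge0$ almost surely.
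\end{theorem}

\begin{proof}
Delete the states that cannot be reached from the initial state $x^0$, and let $N$ be the number of pairs $z=(x,x')$ in $S\times S'$. Put $k=f_n'-f_n$. Conservation of jobs gives $f_i'-f_i=k+\sum_{j>i}(x_j'-x_j)$. So the required inequalities say that
\[
 k\ge\kappa_0(z):=\max_{i\in L}\sum_{j>i}(x_j-x_j').
\]
A transition of one network changes each of these sums by at most one, so $|\kappa_0|\le|S|+|S'|\le 2N$.

Call a set of pairs $(z,k)$ \emph{safe} if each of its elements satisfies $k\ge\kappa_0(z)$ and has admissible rates under which all its successors lie in the set. The required coupling exists if and only if $((x^0,x^0),0)$ lies in a safe set. Indeed, the joint states that such a coupling can reach project onto a safe set. Conversely, a safe set supplies rates which keep the process inside it.

Unions of safe sets are safe, and a safe set remains safe when $k$ is increased by one throughout. The largest safe set therefore has the form $\{k\ge\kappa(z)\}$ for a function $\kappa\ge\kappa_0$ with values in $\Z\cup\{\infty\}$.

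Let $m=\max_z\kappa_0(z)$. We claim that all finite values of $\kappa$ are at most $m+N$. Choose $v\in\{m,\dots,m+N\}$ which is not a value of $\kappa$. Lower $\kappa$ by one wherever $v<\kappa<\infty$, and call the result $\tilde\kappa$. Then $\tilde\kappa\ge\kappa_0$. At a new element $(z,\kappa(z)-1)$ use the rates that work at $(z,\kappa(z))$. Each successor has the form $(\bar z,\kappa(z)-1+\Delta)$ with $\Delta\ge-1$ and $\kappa(z)+\Delta\ge\kappa(\bar z)$. If $\kappa(\bar z)>v$, its second coordinate is at least $\kappa(\bar z)-1=\tilde\kappa(\bar z)$. If $\kappa(\bar z)<v$, its second coordinate is at least $v-1\ge\tilde\kappa(\bar z)$. Thus $\{k\ge\tilde\kappa(z)\}$ is safe. Maximality gives $\tilde\kappa=\kappa$, which proves the claim.

To compute $\kappa$, start from $\hat\kappa=\kappa_0$. Look for $z$ with $\hat\kappa(z)<\infty$ such that no admissible rates keep all successors of $(z,\hat\kappa(z))$ in $\{k\ge\hat\kappa\}$. For each $z$ this is a linear feasibility problem. If there is such a $z$, raise $\hat\kappa(z)$ by one, replace it by $\infty$ if it now exceeds $m+N$, and repeat. As long as $\hat\kappa\le\kappa$, a value $\hat\kappa(z)=\kappa(z)$ is never raised. Together with the claim, this shows that $\hat\kappa\le\kappa$ throughout. The procedure stops after $O(N^2)$ raises. The set $\{k\ge\hat\kappa\}$ is then safe, so $\hat\kappa=\kappa$. The coupling exists if and only if $\kappa(x^0,x^0)\le0$.
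\end{proof}

\subsection{Other sufficient conditions}

Section~\ref{sec:Example} shows that Markov couplings miss some true orderings. One might hope to capture the rest by adding further variables to the state, or by allowing the coupling to look ahead. Call a sufficient condition for \eqref{eq:Order} \emph{effective} if the instances that satisfy it can be enumerated by an algorithm. This covers every method with finite, mechanically checkable certificates, including provability in any sound and recursively axiomatized theory.

\begin{corollary}
For every effective sufficient condition there are infinitely many $a$ such that the two-node networks of Theorem~\ref{the:Main}, started empty, satisfy \eqref{eq:Order} but not the condition.
\end{corollary}

\begin{proof}
The set of $a$ for which the condition holds is a recursively enumerable subset of $\Z_+\setminus H$. If it omitted only finitely many points of $\Z_+\setminus H$, then $\Z_+\setminus H$ would be recursively enumerable, and $H$ would be decidable.
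\end{proof}

\section{Conclusions}

For finite linear networks with general state-dependent rates, the sufficient conditions of \cite{L14} cannot be refined into a checkable characterization of the strong ordering of flow processes. The orderings that Markov couplings of state--flow processes can establish are recognizable in polynomial time, while the full ordering is undecidable already for two queues.

The hard instances have nonmonotone rates and equal long-run throughputs, and they rely on exact equalities between distributions. They say nothing about approximate comparisons. The following questions are not settled here: (i) whether the ordering of departure processes is decidable for a single queue, or for networks with monotone local rates; (ii) whether one can decide the existence of a single, possibly non-Markov, coupling which orders all links at once; and (iii) whether one can decide that $F_n(t)\lest F_n'(t)$ at every fixed time. The last question is close to the single-label case of the problem studied in \cite{PFBLM18}.

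\end{document}
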